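\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=.5in}

\begin{document}

\title{A sign criterion for heteroclinic cycles between prescribed activity patterns in discrete neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete neural-field equation $\dot x=-x+\sigma(Wx+b)$ in $\R^n$, with positive inputs $b$, when prescribed binary activity patterns are equilibria. Bolelli, Greco and Prandi showed that $n$ linearly independent patterns exclude heteroclinic cycles and periodic orbits if the hyperplane through them has a strictly positive normal. For positive activity levels, we turn this obstruction into a dichotomy. If the normal is nonnegative, there are no cycles, whatever the sigmoid. Every trajectory then converges, provided that the normal is strictly positive or the sigmoid is affine on no interval. If the normal has a negative entry, any list of patterns that differ on its support is visited in the given order by a heteroclinic cycle, for suitable levels and inputs and a suitable real-analytic sigmoid. The saddles are dissipative and have one unstable direction, and another such sigmoid gives an attracting periodic orbit with the same itinerary. These cycles can visit $\binom n{\lfloor n/2\rfloor}$ patterns. For $\sigma=\tanh$ and arbitrary fixed levels, the sign condition is necessary and sufficient for periodic orbits to be absent for all inputs.
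\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Neural activity often passes through a reproducible succession of states and lingers in each of them. Heteroclinic cycles are a standard description of this behavior: the states are saddles, and the connecting orbits fix their order \cite{AZR,RHVA}. It is natural to ask whether a population model can carry such a cycle when the states are specified in advance.

Several constructions are known in neighboring settings. Ashwin and Postlethwaite realize directed graphs as heteroclinic networks of specially designed vector fields \cite{AP13}, and as excitable networks between stable states of recurrent neural networks \cite{AP21}. Chossat and Krupa \cite{CK} obtain robust cycles between binary patterns in Hopfield equations in which the inverse sigmoid is replaced by a polynomial. Sufficiently large Hopfield networks also reproduce structurally stable dynamics on invariant manifolds \cite{Vak}. In the opposite direction, Bolelli, Greco and Prandi \cite{BGP} found that prescribing the states can by itself rule out all cycles. Their theorem is the starting point of this work.

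\subsection{Prescribed patterns and the sign criterion}

We consider $n$ populations governed by
\begin{equation}\label{eq:net}
\dot x=-x+\sigma(Wx+b),
\end{equation}
where $\sigma$ is a sigmoid and $b>0$. A pattern $\xi\in\{0,1\}^n$ and activity levels $a_k$ define the state $(a_k\xi_k)_k$. Any $n$ linearly independent states lie on a unique hyperplane $u^\top x=1$. The main theorem of \cite[Theorem~3.7]{BGP} says that, if these states are equilibria and $u>0$, then $W$ is in detailed balance. The Lyapunov function of Cohen--Grossberg and Hopfield \cite{CG,Hop} then excludes heteroclinic cycles and periodic orbits. An example in \cite[Remark~3.10]{BGP} shows that detailed balance can fail without $u>0$, but does not decide whether cycles then occur.

Theorem~\ref{thm:main}, our main result, settles this question. For positive levels, the obstruction holds for all networks with the prescribed patterns exactly when $u\ge0$. One negative entry is enough to reverse the conclusion: the patterns can then be joined by a heteroclinic cycle \emph{in any order}, as long as they differ on the support of $u$. No population is added, and the saddles are exactly the prescribed states. The levels, the inputs and the real-analytic sigmoid are chosen in the construction.

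Two further results concern a fixed sigmoid. Theorem~\ref{thm:obstruction} shows that, under the hypotheses of \cite[Theorem~3.7]{BGP}, every trajectory converges to a single equilibrium. It needs neither isolated equilibria nor analyticity, on which the usual convergence theorems for symmetric networks rest \cite{CG,FT}. Theorem~\ref{thm:hopf} applies to a class of odd sigmoids containing $\tanh$, to arbitrary levels, and to families of any size and rank. It characterizes the families that exclude periodic orbits. In particular, fewer than $n$ independent patterns never do.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} describes the networks that have a given family of patterns as equilibria. Section~\ref{sec:criterion} states the criterion and proves the obstruction. Section~\ref{sec:cycles} constructs the cycles, and Section~\ref{sec:examples} gives examples. The proofs of convergence and of Theorem~\ref{thm:hopf} are in the supplementary material at the end.

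\section{Preliminaries}\label{sec:prelim}

Scalar functions and inequalities are applied to vectors componentwise. Periodic orbits are nonconstant by convention.

\subsection{Heteroclinic cycles}

A \emph{heteroclinic cycle} consists of $Q\ge2$ distinct equilibria $\bar x^1,\dots,\bar x^Q$ and an orbit from $\bar x^j$ to $\bar x^{j+1}$ for each $j$ modulo $Q$. We do not require hyperbolicity when we exclude cycles. The cycles that we construct join hyperbolic saddles with a single unstable eigenvalue $\lambda_u$. If $-\lambda_s$ is the largest real part of the other eigenvalues, the \emph{saddle value} is $\lambda_s/\lambda_u$. The saddle is \emph{dissipative} if this value exceeds one.

We shall use the Poincar\'e--Miranda theorem \cite{Kul}: a continuous map $\Phi\colon[-1,1]^Q\to\R^Q$ has a zero if, for every $j$, $\pm\Phi_j(\mu)>0$ on the face $\mu_j=\pm1$.

\subsection{Networks storing a family of patterns}

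As in \cite{BGP}, a \emph{sigmoid} is a bounded $C^1$ function with $\sigma(0)=0$ and $\sigma'>0$. A \emph{network} is a system \eqref{eq:net} with such a $\sigma$ and with $b>0$. By variation of constants, every forward orbit eventually stays in a compact subset of the open cube $\sigma(\R)^n$, and every bounded complete orbit lies in this cube \cite[Lemma~2.4]{BGP}.

\begin{definition}
Let $\mathcal P\subset\{0,1\}^n$ be nonempty and let $a_k\in\sigma(\R)\setminus\{0\}$. A network \emph{stores $\mathcal P$ at the levels $a$} if $\bar x(\xi):=(a_k\xi_k)_k$ is an equilibrium for every $\xi\in\mathcal P$. A \emph{weight vector} of $\mathcal P$ is a vector $w$ with $w^\top\xi=1$ for all $\xi\in\mathcal P$.
\end{definition}

Put $d_k=\sigma^{-1}(a_k)/a_k>0$ and
\[
\mathcal U=\{u\in\R^n: u^\top\bar x(\xi)=1\text{ for all }\xi\in\mathcal P\}.
\]
The elements of $\mathcal U$ correspond to weight vectors through $u_k=w_k/a_k$. Our sign condition is
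\begin{equation}\label{eq:S}
\text{no }u\in\mathcal U\text{ has both a positive and a negative entry.}\tag{S}
\end{equation}

\begin{lemma}\label{lem:rows}
A network stores $\mathcal P$ at the levels $a$ if and only if, for each $i$, the $i$-th row of $W$ is $d_ie_i^\top-b_i(u^i)^\top$ for some $u^i\in\mathcal U$. If $\mathcal U\ne\emptyset$ and \eqref{eq:S} holds, then $\mathcal U$ is a single point, so that $\mathcal P$ spans $\R^n$.
\end{lemma}

\begin{proof}
Since $b_i>0$, the $i$-th row has this form for a unique $u^i\in\R^n$. At a prescribed state we have $\sigma^{-1}(\bar x_i)=d_i\bar x_i$, so the $i$-th equilibrium equation reads $(u^i)^\top\bar x=1$. Under \eqref{eq:S}, the affine space $\mathcal U$ avoids $0$ and lies in the union of two opposite orthants. Being connected, it lies in one of them, and an orthant contains no line.
\end{proof}

Thus $\mathcal P$ can be stored only if it has a weight vector. When $\mathcal U=\{u\}$, we recover the form found in \cite{BGP}:
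\begin{equation}\label{eq:rankone}
\dot x_k=-x_k+\sigma\bigl(d_kx_k+b_kh(x)\bigr),\qquad h(x):=1-u^\top x.
\end{equation}

\section{The sign criterion for the absence of cycles}\label{sec:criterion}

The following theorem applies in particular to any $n$ linearly independent patterns.

\begin{theorem}\label{thm:main}
Let $\mathcal P\subset\{0,1\}^n$ span $\R^n$ and have the weight vector $w$. The following are equivalent.
\begin{enumerate}
\item $w\ge0$.
\item No network storing $\mathcal P$ at positive levels has a heteroclinic cycle.
\item No network storing $\mathcal P$ at positive levels has a periodic orbit.
\end{enumerate}
Suppose that $w$ has a negative entry. Then, for every list $\xi^1,\dots,\xi^Q\in\mathcal P$, $Q\ge2$, with pairwise distinct restrictions to $\supp w$, some network with a real-analytic sigmoid stores $\mathcal P$ at positive levels and has a heteroclinic cycle
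\[
\bar x(\xi^1)\to\dots\to\bar x(\xi^Q)\to\bar x(\xi^1)
\]
of dissipative hyperbolic saddles with one-dimensional unstable manifolds. Such lists exist with $Q=|\supp w|\ge3$.
\end{theorem}

We treat the obstruction first. The proof is completed at the end of Section~\ref{sec:cycles}.

\subsection{Sufficiency of the sign condition}

\begin{theorem}\label{thm:obstruction}
Suppose that a network stores $\mathcal P$ at levels of arbitrary signs and that \eqref{eq:S} holds, so that $\mathcal U=\{u\}$.
\begin{enumerate}
\item The network has no heteroclinic cycle, no homoclinic orbit and no periodic orbit.
\item Along every trajectory, each coordinate $x_k$ with $u_k\neq0$ converges. If $u$ has no zero entry, or if $\sigma$ is affine on no interval, every trajectory converges to an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(i)}]
Let $J=\supp u$. On $\sigma(\R)^n$, set
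\[
\phi_k(s)=\frac{\sigma^{-1}(s)-d_ks}{b_k},\qquad \Delta_k=h(x)-\phi_k(x_k).
\]
By \eqref{eq:rankone} and the mean value theorem, $\dot x_k=m_k\Delta_k$, where $m_k$ lies between positive constants on compact sets. With $\pm$ denoting the sign of $u$, the $C^2$ function
\[
V=\pm\Bigl(\tfrac12h^2+\sum_{k\in J}u_k\int_0^{x_k}\phi_k\Bigr)
\]
depends only on $x_J$ and satisfies
\begin{equation}\label{eq:V}
\partial_kV=-|u_k|\Delta_k,\qquad \dot V=-\sum_{k\in J}|u_k|m_k\Delta_k^2.
\end{equation}
A function that is nonincreasing along orbits is constant on each of the objects listed in (i). Hence $x_J$ is constant on such an object, and $h$ equals a constant $h_0$ there. On the same object, the function $\sum_{k\notin J}\int_0^{x_k}(\phi_k-h_0)$ has derivative $-\sum_{k\notin J}m_k\Delta_k^2$. So the remaining coordinates are constant too, which is a contradiction.
\end{proof}

Part (ii) is proved in Section~\ref{sec:convergence}, by adapting an argument of Park and Pego \cite{PP}.

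\begin{remark}
The function $V$ is the Cohen--Grossberg--Hopfield energy of the populations in $J$. The whole network need not be in detailed balance: if $u_k=0\ne u_i$, then $W_{ik}=0\neq W_{ki}$.
\end{remark}

\subsection{Necessity for a fixed sigmoid}

\begin{theorem}\label{thm:hopf}
Let $\sigma$ be an odd $C^\infty$ sigmoid with
\begin{equation}\label{eq:H}
\sigma'(s)<\sigma(s)/s<\sigma'(0)\qquad\text{for }s\ne0,
\end{equation}
for instance $\sigma=\tanh$. Let $\mathcal P$ be any family that has a weight vector, and fix levels $a_k\in\sigma(\R)\setminus\{0\}$. Then \eqref{eq:S} holds if and only if no network with this sigmoid that stores $\mathcal P$ at these levels has a periodic orbit.
\end{theorem}

Condition \eqref{eq:H} is the one used in \cite[Theorem~3.11]{BGP}. The proof, given in Section~\ref{sec:hopf}, uses the free parameters to place a pair of eigenvalues on the imaginary axis. Eigenvalue placement by a rank-one term is classical in control theory. Fiedler and Pol\'a\v cik \cite{FP} used it to produce complicated dynamics in nonlocal parabolic equations.

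\section{Heteroclinic cycles through prescribed patterns}\label{sec:cycles}

Throughout this section we make the following assumptions.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item The vector $w\in\R^n$ has at least two positive entries and at least one negative entry.
\item The patterns $\xi^1,\dots,\xi^Q$, $Q\ge2$, belong to $\mathcal P_w:=\{\xi\in\{0,1\}^n:w^\top\xi=1\}$ and have pairwise distinct restrictions to $\supp w$.
\end{enumerate}
We also fix $\nu>1$, and $\iota>0$ with $(1-2\iota)/(3\iota)>\nu$. Once the levels are chosen, we write $u_k=w_k/a_k$, $\bar x^j=\bar x(\xi^j)$ and $\mathcal A=\{0,a_1,\dots,a_n\}$.

When the sigmoid is close to the identity on a large interval, \eqref{eq:rankone} is, up to a change of time, close to a field
\begin{equation}\label{eq:additive}
\tilde\rho(x)+\tilde b\,h(x),\qquad \tilde b>0,\quad \tilde\rho\in C^1(\R),\quad \tilde\rho|_{\mathcal A}=0.
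\end{equation}
We first work with these fields. If $u^\top\tilde b=0$, the feedback $h$ plays the role of a velocity in the direction $\tilde b$, and the motion resembles that of a particle in a potential. We put each prescribed state on a hilltop, at slightly different heights. The outgoing orbits then have different speeds and turn back at different distances. Near its turning point, each orbit can be pushed sideways toward the next state almost without affecting the others. We then pass to a true network and make the connections exact by a topological argument.

\subsection{Levels and input direction}

\begin{lemma}\label{lem:levels}
There are distinct levels $a_k>0$, a vector $\beta>0$ and a number $\beta_*$ such that, with $g_k=u_k/\beta_k$:
\begin{enumerate}
\item $u^\top\beta=0$, and $\beta_i>\beta_*>\beta_k$ whenever $u_i<0<u_k$;
\item $\sum_kg_k>\max_kg_k>0$;
\item for $k\ne l$, the number $\beta_k/\beta_l$ is not a ratio of two nonzero differences of elements of $\mathcal A$. In particular, $\beta_k\ne\beta_l$.
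\end{enumerate}
\end{lemma}

\begin{proof}
Where $w_k\ge0$, fix distinct levels and put $\beta_k=1$. Where $w_i<0$, put $\beta_i=\sum_{u_k>0}u_k/\sum_{u_l<0}|u_l|$ and let the distinct levels $a_i$ tend to infinity. Then $u^\top\beta=0$, $\beta_i\to\infty$ and $g_i\to0$. As $w$ has two positive entries, (i) and (ii) hold for large $a_i$. Condition (iii) excludes finitely many hyperplanes of vectors $\beta$. None of them is $u^\perp$, since $u$ has at least three nonzero entries. A small change of $\beta$ within $u^\perp$ therefore gives (iii).
\end{proof}

We fix these choices. By (i),
\begin{equation}\label{eq:moment}
\sum_ku_k\beta_k^2=\sum_ku_k\beta_k(\beta_k-\beta_*)<0.
\end{equation}

\subsection{Leaving and reaching the saddles}

For $\eps>0$ and $\rho\in C_c^\infty((-A,A))$, where $A>\max_ka_k$, consider
\[
F^{\rm c}(x)=\eps\rho(x)+\beta\,v(x),\qquad v(x):=h(x)/\eps.
\]
In the region $\mathcal O=(A,\infty)^n$, its orbits run along straight lines with $v$ constant. We will later turn them back by means of the damped oscillator
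\begin{equation}\label{eq:osc}
q'=v,\qquad v'=-\gamma v-q^2.
\end{equation}

\begin{lemma}\label{lem:core}
There are $\eps,\gamma,\omega,A>0$ and $\rho\in C_c^\infty((-A,A))$, vanishing on $\mathcal A$, such that the following hold for every $j$.
\begin{enumerate}
\item $F^{\rm c}$ is affine near $\bar x^j$. Its linear part has a simple real eigenvalue $\omega_j$ with $|\omega_j-\omega|<\iota\omega$, and the other eigenvalues have negative real parts.
\item A branch of $W^u(\bar x^j)$ contains a point $y_j^{\rm out}\in\mathcal O$ with $v_j:=v(y_j^{\rm out})>0$. The solution of \eqref{eq:osc} starting at $(0,v_j)$ turns once, at $q=q_j$, and returns to $q=0$ with a velocity $-\tilde v_j<0$. The $nQ$ numbers $\beta_kq_j$ are distinct.
\item $W^s(\bar x^{j+1})$ contains a point $y_j^{\rm in}\in\mathcal O$ with $v(y_j^{\rm in})=-\tilde v_j$, and some $\mathbf n_j\in u^\perp$ is transverse to $W^s(\bar x^{j+1})$ at this point.
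\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar x$ be any of the states $\bar x^j$, and put $K=\diag(\bar x_k/\beta_k)$. Then $K\beta=\bar x$ and $u^\top K\beta=1$. The small parameters below are chosen in the order $\omega,\eta,\gamma,\theta,\eps$.

\smallskip
\emph{Step 1. The potential.}
Let $\psi\colon[0,\infty)\to[0,1]$ be smooth, concave and nondecreasing, with $\psi(s)=s/2$ near $0$ and $\psi(s)=1$ for large $s$. Put $B(s)=1-\psi(s^2)$ and
\[
R(s)=\eta^2\sum_{\alpha\in\mathcal A}B\Bigl(\frac{s-\alpha}\eta\Bigr)
+\eta^2\omega^2\sum_ka_k\beta_kB\Bigl(\frac{s-a_k}{\eta\beta_k}\Bigr),
\qquad U(x)=\sum_kg_kR(x_k).
\]
For small $\eta$ we have $U(\bar x)=U_*:=\eta^2(\sum_kg_k+\omega^2)>0$. We claim that
\begin{equation}\label{eq:hill}
U(\bar x+q\beta)<U_*\qquad\text{for all }q>0.
\end{equation}

Fix $\bar q>0$ such that each $\beta_k\bar q$ is less than half of the smallest gap in $\mathcal A$. For $0<q\le\bar q$ and small $\eta$, the $k$-th coordinate meets only bumps centered at $\bar x_k$. Since $\sum_kg_k\beta_k\bar x_k=1$, we get, with $s=q^2/\eta^2$,
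\[
\frac{U_*-U(\bar x+q\beta)}{\eta^2}=s\sum_ku_k\beta_k\frac{\psi(\beta_k^2s)}{\beta_k^2s}+\omega^2\psi(s).
\]
The function $\psi(s)/s$ is nonincreasing. By Lemma~\ref{lem:levels}(i), the sum is at least $\frac{\psi(\beta_*^2s)}{\beta_*^2s}u^\top\beta=0$, and the last term is positive.

For $q\ge\bar q$, the $k$-th coordinate meets a bump only if $q$ is within $O(\eta)$ of a positive number $(\alpha-\bar x_k)/\beta_k$ with $\alpha\in\mathcal A$. By Lemma~\ref{lem:levels}(iii), this happens for at most one $k$ at a time. Hence
\[
U(\bar x+q\beta)\le\eta^2\bigl(1+\omega^2\max_la_l\beta_l\bigr)\max_kg_k.
\]
For small $\omega$ this is less than $U_*$, by Lemma~\ref{lem:levels}(ii). This proves \eqref{eq:hill}.

Let $\chi_k\in C_c^\infty$ equal $1$ near $a_k$ and $0$ near the other points of $\mathcal A$. For $\theta\in\R^n$, put $R_\theta=R+\sum_k\theta_k\chi_k$, define $U_\theta$ accordingly, and let $\rho=R_\theta'$. Take $A$ so large that all these functions are supported in $(-A,A)$. Then
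\begin{equation}\label{eq:local}
\rho(x)=-(\Id+\omega^2K)(x-\bar x)\ \text{ near }\bar x,\qquad
U_\theta(\bar x^j)=U_*+\sum_kg_k\theta_k\xi^j_k.
\end{equation}

\smallskip
\emph{Step 2. Linearization.}
We use the coordinates $(X,v)$, where $X=x+\eps v\bar x^1$ lies in the hyperplane $u^\top X=1$. The equations become
\[
\dot X=\beta v+\eps(\Id-\bar x^1u^\top)\rho(X-\eps v\bar x^1),\qquad
\dot v=-u^\top\rho(X-\eps v\bar x^1).
\]
They extend smoothly to $\eps=0$. There they read $\dot X=\beta v$, $\dot v=-\partial_\beta U_\theta(X)$, and they conserve the energy $v^2/2+U_\theta(X)$.

For small $\eps$, the equations are affine and independent of $\theta$ in a fixed neighborhood of $(\bar x,0)$. At $\eps=0$ the linear part is $(\zeta,v)\mapsto(\beta v,\omega^2u^\top K\zeta)$, where $\zeta\in u^\perp$. It has the eigenvalues $\pm\omega$, with eigenvectors $(\beta,\pm\omega)$, and the kernel $\mathcal K\times\{0\}$, where
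\[
\mathcal K=\{\zeta:u^\top\zeta=u^\top K\zeta=0\},\qquad\dim\mathcal K=n-2.
\]
So the linear part is conjugate, smoothly in $\eps$, to $\diag(\omega+O(\eps),-\omega+O(\eps),\eps M_\eps)$, with $M_\eps$ smooth in $\eps$.

In the original coordinates, the linear part is $-\eps(\Id+\omega^2K)-\eps^{-1}\beta u^\top$. If $-1-\omega^2z$ is an eigenvalue of $M_\eps$, the matrix determinant lemma gives
\[
\eps^2\omega^2\det(z\Id-K)=\sum_ku_k\beta_k\prod_{l\ne k}(z-K_{ll}).
\]
The right-hand side does not depend on $\omega$. It is monic of degree $n-2$, since $u^\top\beta=0$ and $u^\top K\beta=1$. Letting $\eps\to0$, we see that every eigenvalue of $M_0$ equals $-1-\omega^2z$ for a root $z$ of this polynomial. For small $\omega$, these eigenvalues have negative real parts, which gives (i).

Moreover, the stable subspace $E^s_\eps$ extends smoothly to $E^s_0=(\mathcal K\times\{0\})\oplus\R(\beta,-\omega)$, and the forward linear flow on $E^s_\eps$ is bounded uniformly in $\eps$. Therefore $W^s(\bar x)$ contains a ball of $(\bar x,0)+E^s_\eps$ whose radius is independent of small $\eps>0$.

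\smallskip
\emph{Step 3. Lower hilltops near $\bar x$.}
Consider the form $\langle\zeta,\zeta'\rangle=\sum_kg_k\zeta_k\zeta_k'$. We have $\langle\beta,\beta\rangle=0$ and $\langle\beta,\bar x\rangle=1$, so its signature on the plane spanned by $\beta$ and $\bar x$ is $(1,1)$. The orthogonal complement of this plane is $\mathcal K$. At least two of the $g_k$ are positive, so some $\zeta\in\mathcal K$, independent of $\omega$, has $\langle\zeta,\zeta\rangle>0$. For small $\omega$, we can rescale it so that $\langle\zeta,(\Id+\omega^2K)\zeta\rangle=1$. Then, for small $\ell$ and $q$,
\[
U(\bar x+\ell\zeta+q\beta)=U_*-\tfrac12\ell^2-\tfrac12\omega^2q^2.
\]
The left-hand side vanishes for large $q$. By \eqref{eq:hill} and compactness, it is less than $U_*-\ell^2/2$ for all $q>0$, provided that $0\le\ell\le\ell_1$ with $\ell_1$ small.

Put $v_*=\sqrt{2U_*}$ and fix a small $q_0>0$. For $\eps=0$ and $\theta=0$, the backward orbit of
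\begin{equation}\label{eq:curve}
(\bar x+\ell\zeta+q_0\beta,\,-\omega q_0)\in(\bar x,0)+E^s_0
\end{equation}
thus reaches $\mathcal O$ with $v=-(v_*^2-\ell^2)^{1/2}$. We take $q_0$ and $\ell_1$ so small that these points lie strictly inside the ball of Step~2. Likewise, the forward orbit of $(\bar x+q_0\beta,\omega q_0)$ reaches $\mathcal O$ with $v=v_*$.

\smallskip
\emph{Step 4. Matching the speeds.}
For $\gamma=0$, the solution of \eqref{eq:osc} from $(0,v_*)$ turns once and returns with speed $v_*$. For small $\gamma>0$ it still turns once, and it loses a little energy. Fix $\gamma$ so that its return speed is $(v_*^2-\ell_0^2)^{1/2}$ with $0<\ell_0<\ell_1$.

For small $\theta$ and $\eps$, continuous dependence gives points $y_j^{\rm out}$ with $v_j$ close to $v_*$. For fixed $\theta$, we have $v_j\to(2U_\theta(\bar x^j))^{1/2}$ as $\eps\to0$. By (A2) and \eqref{eq:local}, these limits are distinct for $\theta$ outside finitely many hyperplanes. Orbits of \eqref{eq:osc} do not cross, so the $q_j$ are then distinct. Their ratios are close to one and the $\beta_k$ are distinct, which gives (ii).

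Finally, project the curve \eqref{eq:curve} for $\bar x=\bar x^{j+1}$ onto $(\bar x,0)+E^s_\eps$, and flow it backward for a fixed time into $\mathcal O$. For $\eps>0$ this gives a curve in $W^s(\bar x^{j+1})$. On it, $v$ is a smooth function of $(\ell,\eps,\theta)$ whose $\ell$-derivative at $(\ell_0,0,0)$ is nonzero. By the implicit function theorem, the curve contains a point $y_j^{\rm in}$ with $v=-\tilde v_j$ at which its tangent is not in $\ker dv=u^\perp$. The tangent hyperplane of $W^s(\bar x^{j+1})$ at this point therefore differs from $u^\perp$, which gives (iii).
\end{proof}

\subsection{Steering the global transitions}

The field $F^{\rm c}$ is now fixed. For a function $r\in C^1(\R)$ vanishing on $(-\infty,0]$ and for $L>0$, set
\begin{equation}\label{eq:FL}
F^L(x)=F^{\rm c}(x)+\frac1L\Bigl[\eps\gamma\,v(x)\,\bar x^1+r\Bigl(\frac{x-A\mathbf 1}L\Bigr)\Bigr].
\end{equation}
This field has the form \eqref{eq:additive}, and it tends to $F^{\rm c}$ in $C^1$ on compact sets as $L\to\infty$. Write $x=y+Lq\beta$, so that $v(x)=v(y)$, and let a prime denote differentiation with respect to $t/L$. As long as $x\in\mathcal O$, solutions of
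\[
q'=v(y),\qquad y'=\eps\gamma\,v(y)\,\bar x^1+r\bigl(q\beta+(y-A\mathbf1)/L\bigr)
\]
give orbits of $F^L$. This system is a regular perturbation of
\begin{equation}\label{eq:limit}
q'=v(y),\qquad y'=\eps\gamma\,v(y)\,\bar x^1+r(q\beta),
\end{equation}
for which $v'=-\gamma v-\eps^{-1}u^\top r(q\beta)$.

By \eqref{eq:moment} we may define $r_0(s)=\eps\max(s,0)^2/\sum_ku_k\beta_k^2$. For $r=r_0$ and $q\ge0$, the pair $(q,v)$ obeys \eqref{eq:osc}. The solution starting at $(0,y_j^{\rm out})$ then returns to $q=0$ at a point $\hat y_j$ with $v(\hat y_j)=-\tilde v_j$. Hence $y_j^{\rm in}-\hat y_j\in u^\perp$. The next lemma corrects these $Q$ errors simultaneously.

\begin{lemma}\label{lem:steer}
For $c=(c^1,\dots,c^Q)\in(u^\perp)^Q$ and small $\delta>0$, there is $r_{c,\delta}\in r_0+C_c^\infty((0,\infty))$, affine in $c$, with the following property. For each $j$, the solution of \eqref{eq:limit} with $r=r_{c,\delta}$ starting at $(0,y_j^{\rm out})$ first returns to $q=0$, transversally, at $\hat y_j+c^j+o(1)$ as $\delta\to0$. The convergence is uniform for bounded $c$.
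\end{lemma}

\begin{proof}
Choose $\Psi\in C_c^\infty((1,2))$ with $\int\Psi=0$ and $\int\Psi(s)s^{-1/2}\,ds=1$, and set
\[
r_{c,\delta}(s)=r_0(s)+\sum_{i=1}^Q\sum_{k=1}^n\frac{q_ic^i_k}{\sqrt{2\delta}}\,\Psi\Bigl(\frac{q_i-s/\beta_k}\delta\Bigr).
\]
In the $l$-th component of $r_{c,\delta}(q\beta)$, separate the terms with $k=l$ from the others. This gives
\begin{equation}\label{eq:split}
r_{c,\delta}(q\beta)=r_0(q\beta)+\sum_i\frac{q_i}{\sqrt{2\delta}}\,\Psi\Bigl(\frac{q_i-q}\delta\Bigr)c^i+Y(q).
\end{equation}
Here $Y$ is a sum of bumps of mean zero and height $O(\delta^{-1/2})$, supported within $O(\delta)$ of the points $q_i\beta_k/\beta_l$ with $k\ne l$. By Lemma~\ref{lem:core}(ii), none of these points is among $q_1,\dots,q_Q$.

Since $u^\top c^i=0$, the middle term of \eqref{eq:split} does not enter the equation for $v$. We obtain $v'=-\gamma v-q^2-\frac{dG}{dq}(q)$, where $G=O(\delta^{1/2})$ is supported in the same short intervals as $Y$. The function $H=v^2/2+q^3/3+G(q)$ satisfies $dH/dq=-\gamma v$.

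Consider a crossing of one of these intervals by the $j$-th solution. During it, $H$ varies by $O(\delta)$. So $v$ stays away from zero and differs by $O(\delta^{1/2})$ from its value for $r=r_0$ at the same $q$. Integrating $dH/dq$, we see that the crossing adds only $O(\delta^{3/2})$ to the error in $H$. The same bound holds for $v$ at the exit, where $G=0$. There are boundedly many crossings, and \eqref{eq:osc} holds between them. Consequently, the solution turns at $q_j+O(\delta^{3/2})$, and both $(q,v)$ and the return time converge to those for $r=r_0$.

It remains to integrate the last two terms of \eqref{eq:split} along the solution. A bump away from $q_j$ is crossed, if at all, in time $O(\delta)$, so it contributes $O(\delta^{1/2})$. At $q=q_j-\delta s$ with $1\le s\le2$, we have $|v|=q_j\sqrt{2\delta s}\,(1+o(1))$ on both passages. The bump near $q_j$ thus contributes
\[
2\int_1^2\frac{q_j}{\sqrt{2\delta}}\,\Psi(s)\,\frac{\delta\,ds}{q_j\sqrt{2\delta s}}\;c^j+o(1)=c^j+o(1).\qedhere
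\]
\end{proof}

\subsection{Realization by an analytic sigmoid}

Put $\lambda_+=3\iota\omega$ and $\lambda_-=(1-2\iota)\omega$. Then $0<\omega_j-\lambda_-<\lambda_+$ and $\lambda_-/\lambda_+>\nu$. Near $\bar x^j$, choose affine coordinates $(p,z)\in\R\times\R^{n-1}$ in which $F^{\rm c}=(\omega_jp,S_jz)$, the branch through $y^{\rm out}_j$ starts in $p>0$, and
\[
z^\top S_jz\le-2m|z|^2,\qquad \omega_j-\lambda_-\ge2m
\]
for some $m>0$. We use the norm $\|(p,z)\|=\max(|p|,|z|)$. Fix boxes $\mathcal Q_j=\{\|(p,z)\|\le\varrho\}$ so small that $F^{\rm c}$ is affine on them and each coordinate $x_k$ stays away from $\mathcal A\setminus\{\bar x^j_k\}$.

\begin{lemma}\label{lem:family}
There are $b>0$, $\varsigma>0$, $\varrho_0\in(0,\varrho)$ and real-analytic sigmoids $\sigma_\mu$, $\mu\in[-1,1]^Q$, fixing every point of $\mathcal A$, with the following properties. With $W=\Id-bu^\top$, the fields
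\[
F_\mu(x)=\varsigma^{-1}\bigl(-x+\sigma_\mu(Wx+b)\bigr)
\]
depend continuously on $\mu$ in $C^1$ on compact sets, and for all $j$ and $\mu$:
\begin{enumerate}
\item on $\mathcal Q_j$ we have $\|F_\mu-F^{\rm c}\|<m\varrho_0$ and, for some $\kappa(x)\in[0,\lambda_-]$,
\[
\|F_\mu(x)-F^{\rm c}(x)+\kappa(x)(x-\bar x^j)\|\le m\|x-\bar x^j\|;
\]
\item $DF_\mu(\bar x^j)$ has one eigenvalue in $(0,\lambda_+)$ and $n-1$ eigenvalues with real parts less than $-\lambda_-$;
\item there is a continuous time $T_j(x,\mu)>0$ after which the flow of $F_\mu$ takes each point $x$ of the disc $D_j=\{p=\varrho,\ |z|\le\varrho_0\}\subset\mathcal Q_j$ into the interior of $\mathcal Q_{j+1}$. If $\mu_j=\pm1$, the image lies in the cone $\pm p>|z|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. The transitions.}
The flow of $F^{\rm c}$ takes a short segment through $y_j^{\rm in}$ in the direction $\mathbf n_j$ to a curve in $\mathcal Q_{j+1}$ that crosses $p=0$ transversally. The linear flow then expands $p$ and contracts $z$. After multiplying $\mathbf n_j$ by a small factor of suitable sign, we may therefore assume the following. The segment $y_j^{\rm in}+[-1,1]\mathbf n_j$ lies in $\mathcal O$, and after some fixed time its image lies in the interior of $\mathcal Q_{j+1}$, with the respective endpoints in the cones $\pm p>|z|$.

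Apply Lemma~\ref{lem:steer} with $c^j=y_j^{\rm in}+\mu_j\mathbf n_j-\hat y_j$, and use $r_{c,\delta}$ in \eqref{eq:FL}. Choose first $\delta$ small, then $\varrho_0$ small, and then $L$ large. An orbit of $F^L$ from $D_j$ arrives near $y_j^{\rm out}$ after a fixed time. It then follows \eqref{eq:limit} and returns to $q=0$ near $y_j^{\rm in}+\mu_j\mathbf n_j$, at a time that is continuous by transversality. During this excursion $x=y+Lq\beta$ stays in $\mathcal O$. Indeed, $y\in\mathcal O$ and $q\ge0$ near both ends, while in between $q$ is bounded away from zero and $y$ is bounded.

Thus $F^L$ satisfies (iii). It also satisfies (i) with $\kappa=0$ and with $m/4$ in place of $m$. We now fix $L$, the functions $T_j$, and a cube $[-M,M]^n$ containing the boxes and all these orbit segments in its interior. By Gronwall's inequality, (iii) survives every perturbation that is uniformly small enough on this cube.

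\smallskip
\emph{Step 2. The saddle values.}
Let $\chi\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define the logarithmic cutoff
\[
\vartheta(s)=s\,\chi\bigl(N^{-1}\log(1/|s|)\bigr),\qquad\vartheta(0)=0.
\]
It is smooth, equals $s$ near $0$, and vanishes for $|s|\ge e^{-N}$. Subtract $\lambda_-\sum_{\alpha\in\mathcal A}\vartheta(x_k-\alpha)$ from the $k$-th component of $F^L$, for every $k$. For large $N$, this preserves the form \eqref{eq:additive} and changes the field uniformly by $O(e^{-N})$. It shifts the Jacobian at each $\bar x^j$ by $-\lambda_-\Id$, which gives (ii) since $L$ is large.

For $x\in\mathcal Q_j\setminus\{\bar x^j\}$, put $y=x-\bar x^j$ and $\kappa(x)=\lambda_-\chi(N^{-1}\log(1/|y|))$. Then
\[
|\lambda_-\vartheta(y_k)-\kappa(x)y_k|\le\frac CN|y_k|\log\frac{|y|}{|y_k|}\le\frac CN|y|.
\]
For large $N$, the new fields $\tilde\rho_\mu(x)+\tilde b\,h(x)$ therefore satisfy (ii) and (iii), and they satisfy (i) with $m/2$ in place of $m$. All three properties persist under $C^1$-small perturbations on $[-M,M]^n$ that vanish at the points $\bar x^j$.

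\smallskip
\emph{Step 3. The sigmoid.}
For small $\varsigma$, the function $\sigma^0_\mu(s)=s+\varsigma\tilde\rho_\mu(s)$ has derivative at least $1/2$ on $[-M-1,M+1]$. Extend it from this interval to a sigmoid by exponential tails. With $b=\varsigma\tilde b$ we have $Wx+b=x+bh(x)$. Hence, on $[-M,M]^n$,
\[
\varsigma^{-1}\bigl(-x+\sigma^0_\mu(Wx+b)\bigr)=\tilde\rho_\mu\bigl(x+\varsigma\tilde b\,h(x)\bigr)+\tilde b\,h(x).
\]
As $\varsigma\to0$, this tends in $C^1$ to the field of Step~2, uniformly in $\mu$. Fix a small $\varsigma$.

For $\alpha\in\mathcal A$, let $\chi_\alpha\in C_c^\infty((-M,M))$ equal $1$ at $\alpha$ and $0$ at the other points of $\mathcal A$. Let $\sigma_\mu$ be the convolution of $\sigma^0_\mu+\sum_\alpha t_\alpha\chi_\alpha$ with a centered Gaussian density. The conditions $\sigma_\mu(\alpha)=\alpha$ form a linear system for the $t_\alpha$. As the variance tends to zero, its matrix tends to the identity and its right-hand side tends to zero. Its solution is thus small and continuous in $\mu$. The function being convolved is then bounded and has a positive derivative, so $\sigma_\mu$ is a real-analytic sigmoid. It tends to $\sigma^0_\mu$ in $C^1$ on compact sets, uniformly in $\mu$, which completes the proof.
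\end{proof}

\subsection{Exact connections and periodic orbits}

\begin{theorem}\label{thm:cycle}
Assume \textup{(A1)} and \textup{(A2)}, and let $\nu>1$. There are positive levels $a$ and inputs $b$ such that the following hold with $W=\Id-bu^\top$.
\begin{enumerate}
\item For some real-analytic sigmoid, the network stores $\mathcal P_w$ and has a heteroclinic cycle $\bar x^1\to\dots\to\bar x^Q\to\bar x^1$. Each $\bar x^j$ is a hyperbolic saddle with a one-dimensional unstable manifold and a saddle value greater than $\nu$.
\item Given small neighborhoods of the states $\bar x^j$ and $T_0>0$, there is a real-analytic sigmoid for which the network stores $\mathcal P_w$ and has a hyperbolic attracting periodic orbit. This orbit visits the neighborhoods in the prescribed cyclic order and stays in each for a time at least $T_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the family of Lemma~\ref{lem:family}. Each member stores $\mathcal P_w$, because $h$ vanishes at the corresponding states and $\sigma_\mu$ fixes $\mathcal A$. The assertions about eigenvalues follow from part (ii) of that lemma.

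\smallskip
\emph{Step 1. Dynamics in the boxes.}
By Lemma~\ref{lem:family}(i), in each box we have
\begin{equation}\label{eq:cone}
\tfrac d{dt}|p|\ge m|p|\ \text{ if }|p|\ge|z|,\qquad
\tfrac d{dt}|z|\le-m|z|\ \text{ if }|z|\ge|p|.
\end{equation}
So the cones $\pm p\ge|z|$ are forward invariant within the box. An orbit starting at an interior point $x$ either stays in the interior and converges to the saddle, or leaves transversally through a face $p=\pm\varrho$ at a time $\tau(x)$. Set $\Theta(x,\mu)=0$ in the first case and $\Theta(x,\mu)=\pm e^{-\tau(x)}$ in the second. This function is continuous. Indeed, $\tau$ is continuous where it is finite, and it tends to infinity as $(x,\mu)$ approaches a pair with no exit.

The local unstable manifold lies in $|p|\ge|z|$, since otherwise $|z|$ would grow backward in time. Its two branches leave the saddle in opposite directions, so one has $p>0$. Let $x_j(\mu)$ be the point where this branch exits $\mathcal Q_j$; it is continuous in $\mu$. Along the branch, $\frac d{dt}|z|\le-2m|z|+m\varrho_0$, so $x_j(\mu)\in D_j$.

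\smallskip
\emph{Step 2. The heteroclinic cycle.}
Let $\tilde x_j(\mu)\in\mathcal Q_{j+1}$ be the image of $x_j(\mu)$ after the time $T_j(x_j(\mu),\mu)$, and put $\Phi_j(\mu)=\Theta(\tilde x_j(\mu),\mu)$. By Lemma~\ref{lem:family}(iii), $\pm\Phi_j>0$ when $\mu_j=\pm1$. The Poincar\'e--Miranda theorem gives a $\mu$ with $\Phi(\mu)=0$. For this $\mu$, an unstable branch of each $\bar x^j$ converges to $\bar x^{j+1}$. This proves (i).

\smallskip
\emph{Step 3. Passage estimates.}
Let $P(x)$ be the exit point of an orbit that starts at an interior point $x$ of $\mathcal Q_j$ and leaves through $p=\varrho$. We claim that, uniformly in $\mu$,
\begin{equation}\label{eq:passage}
\|D\tau\|\le Ce^{\lambda_+\tau},\qquad
\|DP\|\le Ce^{(\lambda_+-\lambda_-)\tau},\qquad
\|P(x)-x_j(\mu)\|\le Ce^{-\lambda_-\tau}.
\end{equation}
By \eqref{eq:cone}, the orbit stays in any fixed smaller box around $\bar x^j$ except during initial and final intervals of bounded length. In a sufficiently small box, the Jacobian is as close as we wish to $DF_\mu(\bar x^j)$. Lemma~\ref{lem:family}(ii) and Gronwall's inequality thus give, for the flow $\varphi_t$ and the second exterior power of its derivative,
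\[
\|D\varphi_\tau\|\le Ce^{\lambda_+\tau},\qquad\|\Lambda^2D\varphi_\tau\|\le Ce^{(\lambda_+-\lambda_-)\tau}.
\]
The field is uniformly transverse to the exit face. The first estimate in \eqref{eq:passage} follows by differentiating $p(\varphi_{\tau(x)}(x))=\varrho$. The second follows from
\[
DP(x)\zeta\wedge F_\mu(P(x))=\Lambda^2D\varphi_\tau\bigl(\zeta\wedge F_\mu(x)\bigr).
\]
For the third, write the local unstable manifold as a $C^1$ graph over the unstable eigenline. In the small box, the deviation from this graph solves a linear equation whose matrix is close to the stable block of $DF_\mu(\bar x^j)$. It therefore decays at least like $e^{-\lambda_-t}$.

\smallskip
\emph{Step 4. The periodic orbit.}
For large $T$, the Poincar\'e--Miranda theorem also gives a $\mu$ with $\Phi_j(\mu)=e^{-T}$ for all $j$. Fix $\lambda\in(\lambda_+,\lambda_-)$. Let $D_j'$ be the closed disc of radius $e^{-\lambda T}$ around $x_j(\mu)$ in the face $p=\varrho$. The flow for the fixed time $T_j(x_j(\mu),\mu)$ has a derivative bounded independently of $\mu$. It sends $D'_j$ into a ball of radius $Ce^{-\lambda T}$ around $\tilde x_j(\mu)$.

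At the center of this ball, $\tau=T$. Along a radius, as long as $|\tau-T|\le1$, the exit time changes by at most $Ce^{(\lambda_+-\lambda)T}$. For large $T$ we thus have $|\tau-T|<1$ on the whole ball, and all its points exit through $p=\varrho$. By \eqref{eq:passage}, the resulting transition maps $D_j'$ into the interior of $D'_{j+1}$, with a derivative of norm at most $1/2$.

The composition of the $Q$ transitions is a contraction of $D_1'$. Its fixed point lies on a periodic orbit whose nontrivial multipliers are inside the unit circle. This orbit spends a time $T-O(1)$ in each given neighborhood. By compactness, the transitions between boxes avoid the neighborhoods if these are small. Returning to the time of \eqref{eq:net} multiplies all durations by $1/\varsigma$, and (ii) follows.
\end{proof}

\begin{remark}
Steps~3 and~4 use the classical mechanism by which a split loop through dissipative saddles produces a stable periodic orbit \cite[Chapter~13]{SSTC}; see also \cite[Theorem~4.11]{BGP}. The additional point here is that the connections are created within \eqref{eq:net}, with the prescribed states kept as exact equilibria.
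\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For positive levels, $u$ and $w$ have the same signs. So (i) implies (ii) and (iii) by Theorem~\ref{thm:obstruction}.

Suppose that $w$ has a negative entry. It has a positive entry $w_k$, since $w^\top\xi=1$. If this were the only one, every pattern would have $\xi_k=1$, and uniqueness of the weight vector would give $w=e_k$. Hence (A1) holds and $|\supp w|\ge3$. The restrictions of the patterns to $\supp w$ span $\R^{\supp w}$, so at least $|\supp w|$ of them are distinct. Theorem~\ref{thm:cycle} now gives the asserted cycles and shows that (ii) and (iii) both fail.
\end{proof}

\section{Examples and the length of cycles}\label{sec:examples}

Let $n\ge3$. At positive levels, the patterns $e_1,\dots,e_n$ exclude all cycles. Replace the last one by $e_1+e_2+e_n$. The weight vector becomes $(1,\dots,1,-1)$, and by Theorem~\ref{thm:main} all $n$ patterns can be visited by a heteroclinic cycle, in any order. For $n=3$ these are, up to relabeling, the patterns of \cite[Remark~3.10]{BGP}, although our levels are unequal.

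The same weight vector gives a cycle through $e_1,\dots,e_{n-1}$ alone. Cyclic switching between single active populations, the scenario discussed in \cite{RHVA} and \cite[Remark~3.8]{BGP}, is therefore possible for a suitable sigmoid once one population is added. This population is silent at every saddle of the cycle.

Cycles can also be much longer than $n$.

\begin{corollary}\label{cor:length}
Let $n\ge3$, and consider networks in which every column of $W$ has a nonzero off-diagonal entry. Over all such networks, sigmoids and levels, the largest number of states $\bar x(\xi)$ on a heteroclinic cycle is exactly $\binom n{\lfloor n/2\rfloor}$.
\end{corollary}

\begin{proof}
Let $w$ have $\lfloor(n-1)/2\rfloor$ entries equal to $-1$ and the others equal to $1$. Replacing $\xi_k$ by $1-\xi_k$ where $w_k=-1$ identifies $\mathcal P_w$ with the binary vectors having $\lfloor(n+1)/2\rfloor$ ones. Theorem~\ref{thm:cycle} gives a cycle through all of $\mathcal P_w$, and the off-diagonal entries $-b_iu_k$ of $W$ are nonzero.

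Conversely, let such a network store $\mathcal P$. By Lemma~\ref{lem:rows}, for each $k$ some weight vector has $w_k\ne0$. The weight vectors form an affine space, so one of them has no zero entry. For such a vector, Erd\H os's solution of the Littlewood--Offord problem \cite{Erd} states that $w^\top\xi=1$ has at most $\binom n{\lfloor n/2\rfloor}$ binary solutions.
\end{proof}

\section{Summary and conclusions}

For a spanning family of binary patterns at positive levels, the signs of one vector decide whether cyclic activity is possible. A nonnegative weight vector excludes heteroclinic cycles and periodic orbits for every sigmoid. A negative entry permits every cyclic order of patterns that differ on the support of the vector, for a suitable analytic sigmoid, levels and inputs. For $\tanh$, it permits periodic orbits at every choice of levels.

The heteroclinic construction has limitations. The sigmoid depends on the itinerary, and the connections make long excursions away from the prescribed states. We do not claim that the heteroclinic cycles are asymptotically stable or robust, although the attracting periodic orbits persist under small perturbations by hyperbolicity. We have not determined which itineraries are possible for a fixed sigmoid such as $\tanh$.

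\clearpage
\begin{center}{\Large\bfseries Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\section{Convergence of trajectories}\label{sec:convergence}

We prove Theorem~\ref{thm:obstruction}(ii), keeping the notation of part (i). Both steps follow the proof by Park and Pego \cite[Section~3]{PP} of a theorem of Pego \cite{Peg} on a gradient system with conserved mass. Here the relation $h=1-u^\top x$ replaces the conservation law.

Fix a trajectory. By \eqref{eq:V} and LaSalle's principle, $V$ decreases to a limit $V_\infty$ and $\Delta_J\to0$.

\smallskip
\emph{Step 1. The feedback $h$ converges.}
Suppose that it does not. Then $x_J$ is not eventually constant, so $V>V_\infty$. Each $\phi_k$ is $C^1$ and proper, so its critical values form a closed null set by Sard's theorem. Choose $h_1<h_2$ strictly between $\liminf h$ and $\limsup h$ such that $[h_1,h_2]$ contains no critical value of any $\phi_k$. Over a slightly larger interval, each $\phi_k$ has finitely many $C^1$ inverse branches.

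There are intervals $[s_l,t_l]$, with $s_l\to\infty$, during which $h$ runs from $h_1$ to $h_2$ within $[h_1,h_2]$. After passing to a subsequence, we have $x_k=\Xi_k(h-\Delta_k)$ on all of them, for each $k\in J$ and one fixed branch $\Xi_k$. The curve $\Xi=(\Xi_k)_{k\in J}$ over $[h_1,h_2]$ consists of limit points of $x_J$. On it, therefore, $V=V_\infty$ and $\nabla V=0$.

On $[s_l,t_l]$ we have $|x_J-\Xi(h)|\le C|\Delta_J|$, and Taylor's formula gives $V-V_\infty\le C|\Delta_J|^2$. Together with \eqref{eq:V}, this yields
\[
|\dot h|\le C|\Delta_J|\le-C'\frac d{dt}\sqrt{V-V_\infty}.
\]
Hence $h_2-h_1\le C'\sqrt{V(x(s_l))-V_\infty}\to0$, a contradiction. Write $h_\infty=\lim h$.

\smallskip
\emph{Step 2. The coordinates converge.}
Let $I_k=(\liminf x_k,\limsup x_k)$, which may be empty. A point at which $\phi_k\ne h_\infty$ can eventually be crossed in only one direction. So $\phi_k=h_\infty$ on $I_k$, that is, $\sigma^{-1}(s)=d_ks+b_kh_\infty$ there. If $\sigma$ is affine on no interval, all the $I_k$ are empty and we are done.

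In general, put $c_k=b_k/d_k>0$. At large times, while $x_k$ lies in a fixed compact subset of $I_k$, we have
\begin{equation}\label{eq:sync}
\dot x_k=c_k(h-h_\infty).
\end{equation}
Suppose that $I_k\ne\emptyset$ for some $k\in J$. Choose a limit point $x^*=\lim x(s_l)$, with $s_l\to\infty$, for which the set $J^*=\{k\in J:x^*_k\in I_k\}$ has the largest cardinality. This set is nonempty. Take $\ell>0$ with $[x_k^*-2c_k\ell,x_k^*+2c_k\ell]\subset I_k$ for all $k\in J^*$.

Let $t_l$ be the first time after $s_l$ at which $|\int_{s_l}^t(h-h_\infty)|=\ell$. For large $l$, by \eqref{eq:sync}, the coordinates in $J^*$ stay in these compact intervals up to the time $t_l$. They cannot stay there forever, so $t_l$ is finite. Their increments over $[s_l,t_l]$ are $\pm c_k\ell$, with a common sign.

For $k\in J\setminus J^*$, the increment tends to zero. Otherwise $x_k$ would take a fixed value in $I_k$ during infinitely many of these intervals, producing a limit point that contradicts the maximality of $J^*$. Since the $u_k$ have one sign, we conclude that
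\[
|h(x(t_l))-h(x(s_l))|\longrightarrow\ell\sum_{k\in J^*}|u_k|c_k>0.
\]
This contradicts Step~1, so $x_J$ converges. Finally, the limit of a convergent trajectory is an equilibrium.\qed

\section{Periodic orbits for a fixed sigmoid}\label{sec:hopf}

We prove Theorem~\ref{thm:hopf}. By Theorem~\ref{thm:obstruction}, it suffices to find a periodic orbit when \eqref{eq:S} fails.

We use the Hopf theorem in the following form \cite{MM}. Suppose that, at an equilibrium of a smooth one-parameter family of vector fields, a simple nonreal pair of eigenvalues crosses the imaginary axis with nonzero speed, and that no other eigenvalue lies on the axis. Then periodic orbits exist for parameters arbitrarily close to, or equal to, the crossing value.

Call $x^*$ a \emph{base point} if $x_k^*\in\{0,\pm a_k\}$ for all $k$ and $u^\top x^*=1$ for all $u\in\mathcal U$. By Lemma~\ref{lem:rows} and oddness, a base point is an equilibrium of every network storing $\mathcal P$. The Jacobian there is $\Lambda-\Sigma M$, where $M$ has the rows $b_i(u^i)^\top$ and
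\[
\Sigma=\diag\bigl(\sigma'(d_kx_k^*)\bigr),\qquad \Lambda=\diag(\lambda_k),\qquad \lambda_k=-1+d_k\Sigma_{kk}.
\]
By \eqref{eq:H}, $\lambda_k>0$ if $x_k^*=0$, and $\lambda_k<0$ otherwise.

We will select indices $i,j$ and at first set the other rows of $M$ to zero. The spectrum then consists of the nonzero real numbers $\lambda_k$, $k\ne i,j$, and the eigenvalues of the $2\times2$ block $Z$ with indices $i,j$. It is enough to find a smooth family with $b_i,b_j>0$ for which $Z$ has the eigenvalues $t\pm\sqrt{-1}$, for $t$ near $0$. Indeed, we may then replace the zero rows by $b_ku^\top$, with a fixed $u\in\mathcal U$ and small $b_k>0$. The transversal crossing persists, and the Hopf theorem applies.

\smallskip
\emph{Case 1. $\mathcal P$ does not span $\R^n$.}
Take a prescribed state as base point. Choose $u\in\mathcal U$ and $\tilde u\ne0$ orthogonal to all prescribed states. Every matrix $M=bu^\top+c\,\tilde u^\top$ with $b>0$ and $c\in\R^n$ is allowed. The vectors $u,\tilde u$ are independent, so their restrictions $u',\tilde u'$ to some pair of indices $i,j$ form a basis of $\R^2$. With primes denoting restriction, any $2\times2$ matrix can be written uniquely as
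\[
Z=\Lambda'-\Sigma'(b'u'^\top+c'\tilde u'^\top).
\]
If $p$ satisfies $u'^\top p=1$ and $\tilde u'^\top p=0$, then $\Sigma'b'=\Lambda'p-Zp$. Choose $y<\Lambda'p$ not parallel to $p$, and define $Z_0$ by $Z_0p=y$, $Z_0y=-p$. The family $Z=Z_0+t\Id$ has the required eigenvalues, and $b'>0$ for small $t$.

\smallskip
\emph{Case 2. $\mathcal P$ spans $\R^n$.}
Now $\mathcal U=\{u\}$, and the sets $E=\{k:u_k<0\}$ and $I=\{k:u_k>0\}$ are nonempty. We claim that some base point has $x_i^*\ne0=x_j^*$ with $i\in E$ and $j\in I$. Coordinates outside $E\cup I$ can be set to zero, so we restrict all patterns to $E\cup I$. These restrictions span $\R^{E\cup I}$.

Suppose that no prescribed state has the claimed property. Then every pattern is either of the first kind, with $\xi_E\ne0$ and $\xi_I=\mathbf1$, or of the second kind, with $\xi_E=0$. By spanning, there is a pattern $\xi$ of the first kind. No coordinate $k$ equals $1$ in all patterns, since this would force $w=e_k$. Hence some pattern $\zeta$ has a zero in $I$, and it is of the second kind.

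If $\xi$ and $\zeta$ were the only restrictions, then $|E|=|I|=1$ and $\zeta=0$, contrary to $w^\top\zeta=1$. So there is $\xi'\ne\xi$ of the first kind, or $\zeta'\ne\zeta$ of the second kind. Consider $\zeta+\xi-\xi'$ in the former case and $\zeta+\zeta'-\xi$ in the latter. This vector has entries in $\{-1,0,1\}$, and its scalar product with $w$ is $1$. It has a nonzero entry in $E$ and a zero entry in $I$. Multiplying its entries by the levels gives the claimed base point.

At this point $\lambda_i<0<\lambda_j$. With $\alpha_k=\Sigma_{kk}b_ku_k$, the characteristic polynomial of $Z$ is
\[
(z-\lambda_i)(z-\lambda_j)+\alpha_i(z-\lambda_j)+\alpha_j(z-\lambda_i).
\]
It equals $(z-t)^2+1$ when
\[
\alpha_i=\frac{(\lambda_i-t)^2+1}{\lambda_i-\lambda_j}<0,\qquad
\alpha_j=\frac{(\lambda_j-t)^2+1}{\lambda_j-\lambda_i}>0.
\]
Since $u_i<0<u_j$, these values correspond to positive inputs $b_i$ and $b_j$.\qed

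\end{document}
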